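\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\SVR}{\texttt{SVR-SQP}}
\DeclareMathOperator{\dist}{dist}

\title{Variance Reduced Sequential Quadratic Programming without Bounded Gradients:
Tight Complexity Bounds and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berahas, Shi, Yi and Zhou analyze their variance reduced SQP method assuming that the objective, the constraints and their derivatives are bounded, and remark that this can be relaxed. We determine how far. Suppose that first derivatives are globally Lipschitz, the singular values of the constraint Jacobian are globally bounded away from zero, the starting point is feasible, and the objective is bounded below within distance $\delta\ge0$ of the feasible set. For small $\delta$, $\epsilon$ and $\epsilon_c\ge\epsilon^2$, and in unrestricted dimension, the optimal number of constraint evaluations for reaching stationarity error $\epsilon$ and feasibility error $\epsilon_c$ is $\Theta(\epsilon^{-2}/\max\{\delta,\epsilon_c,\epsilon\})$. For convex objectives it is $\Theta(\epsilon^{-2}/\max\{\delta,\epsilon_c,\sqrt\epsilon\})$. Thus, for $\delta=0$ and $\epsilon_c\le\epsilon$, the usual $\epsilon^{-2}$ becomes $\epsilon^{-3}$ and $\epsilon^{-5/2}$. The lower bounds hold for all randomized algorithms, with a known quadratic objective and one constraint. We also show that without boundedness the original method can diverge under both of its step size rules.
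\end{abstract}

\section{Introduction}\label{sec.intro}

This paper concerns the worst-case cost of finding approximately stationary points of
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x):=\frac1N\sum_{i=1}^Nf_i(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
where $f_i:\R^n\to\R$ and $c:\R^n\to\R^m$ have Lipschitz first derivatives. Without constraints, the only further hypothesis needed is that the optimal value is finite. Then $O(\epsilon^{-2})$ gradients suffice to bring the gradient norm below $\epsilon$, and this order is optimal \cite{CDHS}. The same hypothesis suffices for the variance reduced methods SVRG \cite{Reddi} and SPIDER \cite{Fang}, and the cost of the latter is optimal in $N$ as well \cite{Peng}.

With nonlinear constraints, the rate $\epsilon^{-2}$ is known under stronger hypotheses. Cartis, Gould and Toint \cite{CGT} bound $f$ on a neighborhood of the feasible set. Analyses of sequential quadratic programming (SQP) bound $\nabla f$, either globally or on a set containing the iterates \cite{BaiMei,BCRZ,COR}. Riemannian analyses assume a uniform smoothness constant along the feasible set \cite{BAC}. These hypotheses control the curvature of the Lagrangian, which grows with the Lagrange multipliers.

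Berahas, Shi, Yi and Zhou \cite{BSYZ} combine SQP with SVRG gradients in a method called \SVR. They prove that, once the merit parameter has settled, the expected average of a stationarity measure over $k$ iterations is $O(1/k)$, with step sizes that do not tend to zero. They allow the iterates to range over an unbounded set, but require $f$, $c$ and their derivatives to be bounded on it. In their Remark~2.2 they call this requirement not ideal, and state that it can be loosened for constant step sizes. We ask which part of it is needed, both for their method and for any method.

\subsection{Contributions}

Our results are of three kinds. The complexity bounds assume global smoothness, a global constraint qualification, a feasible start and small tolerances; see Section~\ref{sec.prelim}.
\begin{itemize}
\item \textbf{Lower bounds.} Let $f$ be bounded below within distance $\delta\ge0$ of the feasible set. In high dimension, every randomized algorithm needs $\Omega(\epsilon^{-2}/\max\{\delta,\epsilon_c,\epsilon\})$ constraint evaluations. For convex $f$ it needs $\Omega(\epsilon^{-2}/\max\{\delta,\epsilon_c,\sqrt\epsilon\})$. In particular, for $\delta=0$ the rate $1/k$ of \cite{BSYZ} cannot be attained: the best worst-case rates after $k$ evaluations are $k^{-2/3}$ and $k^{-4/5}$.

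\item \textbf{Upper bounds.} An SQP method matches these bounds for any number of constraints and any $\epsilon_c\ge\epsilon^2$; see Table~\ref{tab}. It uses only $O(N+\sqrt{N\log(1/\epsilon)}\,\epsilon^{-2})$ component gradients. The dependence on $\epsilon_c$ is attained by aiming the step at a slightly infeasible target, which keeps the multipliers of order $1/\epsilon_c$.

\item \textbf{Counterexamples.} We give three examples for \SVR{} with identity Hessian approximations. On one fixed problem, every constant step size fails from almost every start. For every setting of the adaptive rule, there is a problem on which the iterates diverge although the merit parameter never changes. For a constant step size and a long inner loop, the expected infeasibility can diverge even when $f$ is a strongly convex quadratic.
\end{itemize}
To our knowledge these bounds are new. The lower bounds use the chain function and random direction argument of \cite{CDHS}. The idea of forcing a long trip to a region where a problem constant is large appears, as we recall it, in lower bounds for stochastic gradients with unbounded variance \cite{Fazla}. Here the oracle is exact, and the large constant is a multiplier.

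\begin{table}[ht]
\centering
\caption{Optimal order of the number of constraint evaluations for small $\delta,\epsilon,\epsilon_c$ with $\epsilon_c\ge\epsilon^2$, all other problem constants being fixed (Corollary~\ref{cor.main}).}\label{tab}
\begin{tabular}{llcc}
\toprule
\textbf{$f$ bounded below} & \textbf{Tolerances} & \textbf{General $f$} & \textbf{Convex $f$}\\
\midrule
within $\delta$ of the feasible set & $\max\{\epsilon_c,\sqrt\epsilon\}\le\delta$ & $\delta^{-1}\epsilon^{-2}$ & $\delta^{-1}\epsilon^{-2}$\\
on the feasible set & $\sqrt\epsilon\le\epsilon_c$ & $\epsilon_c^{-1}\epsilon^{-2}$ & $\epsilon_c^{-1}\epsilon^{-2}$\\
on the feasible set & $\epsilon\le\epsilon_c\le\sqrt\epsilon$ & $\epsilon_c^{-1}\epsilon^{-2}$ & $\epsilon^{-5/2}$\\
on the feasible set & $\epsilon_c\le\epsilon$ & $\epsilon^{-3}$ & $\epsilon^{-5/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

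Section~\ref{sec.prelim} defines the problem class and the oracle. Section~\ref{sec.alg} describes our method, and Section~\ref{sec.analysis} proves the upper and lower bounds. Section~\ref{sec.examples} contains the counterexamples, and Section~\ref{sec.final} concludes.

\subsection{Notation}

Norms are Euclidean for vectors and spectral for matrices. We write $J:=\nabla c^T$, $J^+:=J^T(JJ^T)^{-1}$, $\cM:=\{x:c(x)=0\}$ and $\cL(x,y):=f(x)+y^Tc(x)$. At an iterate $x_k$ we write $f_k$, $g_k$, $c_k$ and $J_k$ for the values of $f$, $\nabla f$, $c$ and $J$; a component function always carries the index $i$. An estimate of $g_k$ is denoted by $\bar g_k$.

\section{Assumptions and Oracle Preliminaries}\label{sec.prelim}

We keep the smoothness and rank conditions of \cite[Assumption~2.1]{BSYZ} and impose them on all of $\R^n$.

\begin{assumption}\label{ass.smooth}
Each $\nabla f_i$ and the Jacobian $J$ are $1$-Lipschitz on $\R^n$, and $J(x)J(x)^T\succeq\frac14I$ for all $x\in\R^n$.
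\end{assumption}

The boundedness conditions are replaced by the following, in which $\Delta>0$, $G_0\ge2$ and $\delta\ge0$.

\begin{assumption}\label{ass.gap}
The starting point satisfies $c(x_0)=0$ and $\|\nabla f(x_0)\|\le G_0$. Moreover, $f(x)\ge f(x_0)-\Delta$ whenever $\dist(x,\cM)\le\delta$.
\end{assumption}

\begin{remark}
For $\delta=0$ the last condition only bounds the initial optimality gap. The numbers in Assumption~\ref{ass.smooth} are a choice of units. Given Lipschitz constants $L$ and $\Gamma$ and a singular value bound $\kappa_\sigma$, put $\ell=2\kappa_\sigma/\Gamma$ and pass to $f_i(\ell x)/(L\ell^2)$ and $c(\ell x)/(2\kappa_\sigma\ell)$. The quantity $\Delta^2\epsilon^{-3}$ below then reads $L\Gamma\Delta^2/(2\kappa_\sigma\epsilon^3)$ in the original units. We never need an upper bound on $\|J\|$, but all our examples have $\|J\|\le2$.
\end{remark}

We call $x$ \emph{$(\epsilon,\epsilon_c)$-stationary} if
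\[
\min_y\|\nabla f(x)+J(x)^Ty\|\le\epsilon\quad\text{and}\quad\|c(x)\|\le\epsilon_c .
\]
The measure of \cite{BSYZ} is $\chi(x):=\min_y\|\nabla f(x)+J(x)^Ty\|^2+\|c(x)\|$, which corresponds to $\epsilon_c=\epsilon^2$.

An \emph{algorithm} is given $x_0$, all parameters above and a complete description of the $f_i$. It learns about $c$ through \emph{constraint evaluations}, each of which returns $(c(x),J(x))$ at a point of its choice. It may be randomized, and it may output a point that it has not evaluated. \SVR{} makes one such evaluation per inner iteration.

We treat two settings together. In the \emph{general setting} Assumptions~\ref{ass.smooth} and~\ref{ass.gap} hold. In the \emph{convex setting} $f$ is also convex. Define
\begin{equation}\label{eq.omega}
\omega_0:=\begin{cases}\epsilon&\text{in the general setting,}\\ \sqrt{\epsilon\Delta/G_0}&\text{in the convex setting,}\end{cases}
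\qquad \omega:=\max\{\delta,\epsilon_c,\omega_0\},\qquad G:=\frac\Delta\omega .
\end{equation}
The number $G$ will turn out to be the size of the multipliers that an algorithm must face.

\begin{assumption}\label{ass.small}
We have $\epsilon_c\ge\epsilon^2>0$ and $G\ge C_0(G_0+\Delta)$, where $C_0\ge10^4$ is the universal constant fixed in Section~\ref{sec.lower}.
\end{assumption}

For fixed $\Delta$ and $G_0$, the second condition holds when $\delta$, $\epsilon$ and $\epsilon_c$ are small. In the convex setting \eqref{eq.omega} gives $\epsilon\le\omega G_0/G$. Hence, in both settings,
\begin{equation}\label{eq.small}
\epsilon\le\omega\le10^{-4},\qquad \omega\le\Delta,\qquad G\ge2C_0 .
\end{equation}

\section{Variance Reduced SQP with Shifted Constraints}\label{sec.alg}

The method uses the parameters
\[
M:=100G,\qquad \eta:=\frac\epsilon8,\qquad r:=\frac\eta M,\qquad
\nu:=\begin{cases}\omega/(4M)&\text{if }\omega=\epsilon_c,\\0&\text{otherwise.}\end{cases}
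\]
Given $x_k$ and $\bar g_k$, it computes a least-squares multiplier, a reduced gradient and a shifted residual:
\begin{equation}\label{eq.ypw}
y_k:=-(J_kJ_k^T)^{-1}J_k\bar g_k,\qquad p_k:=\bar g_k+J_k^Ty_k,\qquad w_k:=c_k+\nu(y_k-y_0).
\end{equation}
Note that $J_kp_k=0$. The step solves the SQP subproblem
\[
\min_d\ \bar g_k^Td+\frac{\|p_k\|}{2r}\|d\|^2\quad\text{s.t.}\quad c_k+J_kd=-\nu(y_k-y_0),
\]
and is given by
\begin{equation}\label{eq.step}
d_k=-r\,p_k/\|p_k\|-J_k^+w_k .
\end{equation}

The steps are so short that one gradient estimate can serve for many of them. For a failure probability $\rho\in(0,1)$, let
\[
q:=\lfloor M/3\rfloor,\quad Q:=514\Delta/\epsilon^2,\quad \Lambda:=\log(2Q/\rho),\quad
S:=\lceil\sqrt{N/\Lambda}\,\rceil,\quad b:=\lceil8S\Lambda\rceil .
\]

\begin{algorithm}[ht]
\caption{Variance reduced SQP with shifted constraints}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
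\If{$qS$ divides $k$} set $\bar g_k\gets\nabla f(x_k)$
\ElsIf{$q$ divides $k$} draw a list $I_k$ of $b$ independent uniform indices and set
\Statex \hspace{2cm}$\bar g_k\gets\bar g_{k-q}+\frac1b\sum_{i\in I_k}(\nabla f_i(x_k)-\nabla f_i(x_{k-q}))$
\Else{} set $\bar g_k\gets\bar g_{k-1}$
\EndIf
\State Evaluate $(c_k,J_k)$ and compute $y_k$, $p_k$, $w_k$ by \eqref{eq.ypw}
\If{$\|p_k\|\le\epsilon/2$} \Return $x_k$
\EndIf
\State Set $x_{k+1}\gets x_k+d_k$ with $d_k$ from \eqref{eq.step}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The recursive gradient estimate is that of SARAH and SPIDER \cite{Nguyen,Fang}, and has been used within SQP in \cite{Tiwari}. Normal and tangential steps are scaled separately in \cite{ONeill}. The shift resembles that of stabilized SQP \cite{Wright}, but it has the opposite sign. Penalty and stabilization terms let the iterates slip to the side of $\cM$ on which $f$ is smaller. When $y_k$ is large, our shift moves them to the side on which $f$ is larger, where a lower bound on $f$ is inherited from $\cM$.
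\end{remark}

\section{Complexity Analysis}\label{sec.analysis}

Assumption~\ref{ass.small} is in force throughout this section. In Sections~\ref{sec.general}--\ref{sec.upper} we fix an instance in either setting and use
\[
e_k:=\bar g_k-g_k,\qquad \mu_k:=1+\|y_k\|+\|p_k\|,\qquad V_k:=\cL(x_k,y_k)+\tfrac\nu2\|y_k-y_0\|^2 .
\]
Then $V_0=f(x_0)$ and $\nabla_x\cL(x_k,y_k)=p_k-e_k$, and $\nabla_x\cL(\cdot,y)$ is $(1+\|y\|)$-Lipschitz. The two terms in \eqref{eq.step} are orthogonal and $\|J^+\|\le2$, so
\begin{equation}\label{eq.length}
\|w_k\|\le r/2\quad\Longrightarrow\quad\|d_k\|^2\le2r^2\quad\text{and}\quad\|d_k\|\le\tfrac32r .
\end{equation}

\subsection{General results}\label{sec.general}

The first lemma is a standard error bound.

\begin{lemma}\label{lem.eb}
For all $x\in\R^n$, $\dist(x,\cM)\le2\|c(x)\|$.
\end{lemma}
\begin{proof}
Solve $\dot z=-J(z)^+c(x)$ with $z(0)=x$. The right-hand side is locally Lipschitz and bounded by $2\|c(x)\|$, so the solution exists on $[0,1]$. It satisfies $c(z(t))=(1-t)c(x)$.
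\end{proof}

Next we show that $V_k$ decreases as long as the multipliers are moderate.

\begin{lemma}\label{lem.step}
Suppose that Algorithm~\ref{alg} does not stop at iteration $k$, that $\mu_k\le M$ and $\|w_k\|\le r/2$, and that $\|e_k\|,\|e_{k+1}\|\le\eta$. Then
\[
V_{k+1}\le V_k-r\eta,\qquad \|w_{k+1}\|\le r/2,\qquad \mu_{k+1}\le2M .
\]
If $\nu=0$, then also $\|c_{k+1}\|\le r^2$.
\end{lemma}
\begin{proof}
Let $\xi:=c_{k+1}+\nu(y_k-y_0)=c_{k+1}-c_k-J_kd_k$. By \eqref{eq.length}, $\|\xi\|\le r^2$, which proves the last claim. Write $\bar g_{k+1}+J_{k+1}^Ty_k=p_k+\zeta$. Then
\[
\|\zeta\|\le2\eta+(1+\|y_k\|)\|d_k\|\le\tfrac72\eta .
\]
Let $s:=y_{k+1}-y_k=-(J_{k+1}J_{k+1}^T)^{-1}J_{k+1}(p_k+\zeta)$. Since $J_{k+1}p_k=(J_{k+1}-J_k)p_k$,
\[
\|s\|\le4\|d_k\|\|p_k\|+2\|\zeta\|\le4\eta+4\mu_k\|d_k\|\le10\eta .
\]
The least-squares property gives $\|p_{k+1}\|\le\|p_k+\zeta\|$, so $\mu_{k+1}\le M+14\eta\le2M$. Using $\nu\eta\le\omega r/4$, we get
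$\|w_{k+1}\|=\|\xi+\nu s\|\le r^2+\frac52\omega r\le r/2$.

Finally, $p_k^Td_k=-r\|p_k\|\le-4r\eta$. Therefore
\begin{align*}
V_{k+1}-V_k&=\cL(x_{k+1},y_k)-\cL(x_k,y_k)+s^T\xi+\tfrac\nu2\|s\|^2\\
&\le(p_k-e_k)^Td_k+Mr^2+10\eta r^2+50\nu\eta^2\\
&\le r\eta\left(-4+\tfrac32+1+10r+\tfrac{25}2\omega\right)\le-r\eta .\qedhere
\end{align*}
\end{proof}

The following lemma transfers the lower bound on $f$ from $\cM$ to the Lagrangian at nearby points.

\begin{lemma}\label{lem.lag}
If $\|c_k\|\le\omega$, $\mu_k\le2M$ and $\|e_k\|\le\eta$, then $\cL(x_k,y_k)\ge f(x_0)-2\Delta+3\omega\|p_k\|$.
\end{lemma}
\begin{proof}
Let $x':=x_k-6\omega p_k/\|p_k\|$, or $x':=x_k$ if $p_k=0$. Then $\|c(x')\|\le\omega+18\omega^2\le\frac32\omega$. By Lemma~\ref{lem.eb} some $x''\in\cM$ lies within $3\omega$ of $x'$. It satisfies $\|x''-x_k\|\le9\omega$ and $p_k^T(x''-x_k)\le-3\omega\|p_k\|$. Hence
\[
f(x_0)-\Delta\le f(x'')=\cL(x'',y_k)\le\cL(x_k,y_k)-3\omega\|p_k\|+9\omega\eta+81M\omega^2 .
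\]
The last two terms sum to at most $82M\omega^2=8200\,\omega\Delta\le\Delta$.
\end{proof}

\subsection{Multiplier behavior}

We now prove that the multipliers do stay moderate. Each term in the definition of $\omega$ gives a different reason for this.

\begin{lemma}\label{lem.mult}
Suppose that Algorithm~\ref{alg} reaches iteration $k$ and that $\|e_j\|\le\eta$ for all $j\le k$. Then
\[
\mu_k\le M,\qquad\|w_k\|\le r/2,\qquad\|c_k\|\le\epsilon_c,\qquad
k\le K:=\frac{2\Delta}{r\eta}=\frac{12800\,\Delta^2}{\omega\epsilon^2}.
\]
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$ we have $w_0=c_0=0$, and both $\|p_0\|$ and $\|y_0\|$ are at most $2(G_0+1)\le G$.

Let $k\ge1$. Lemma~\ref{lem.step} applies to all earlier iterations, so $V_k\le f(x_0)-kr\eta$, $\|w_k\|\le r/2$ and $\mu_k\le2M$. It follows that $\|c_k\|\le r/2+3M\nu\le\omega$. If $\nu>0$, this is the required bound on $c_k$. If $\nu=0$, then $\|c_k\|\le r^2\le\epsilon^2\le\epsilon_c$. Lemma~\ref{lem.lag} now yields
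\begin{equation}\label{eq.key}
kr\eta+\tfrac\nu2\|y_k-y_0\|^2+3\omega\|p_k\|\le2\Delta .
\end{equation}
Thus $k\le K$, $\|p_k\|\le G$, and $\|x_k-x_0\|\le\frac32kr\le24\Delta/\epsilon$. It remains to show $\|y_k\|\le51G$, which implies $\mu_k\le M$.

\textbf{Case 1:} $\omega=\epsilon_c$. By \eqref{eq.key}, $\|y_k-y_0\|^2\le4\Delta/\nu=1600G^2$, so $\|y_k\|\le41G$.

If Case~1 does not hold, then $\nu=0$, and so $f(x_k)=V_k-y_k^Tc_k\le f(x_0)+2Mr^2\le f(x_0)+\Delta$. Since $\|y_k\|\le2\|g_k\|+1$, it suffices in the remaining cases to prove $\|g_k\|\le25G$.

\textbf{Case 2:} $\omega=\delta$. We may assume $g_k\ne0$. Since $\dist(x_k,\cM)\le2r^2\le\delta/2$, the point $x_k-\frac\delta2g_k/\|g_k\|$ is within $\delta$ of $\cM$. Hence
$f(x_0)-\Delta\le f(x_k)-\frac\delta2\|g_k\|+\frac18\delta^2$, and $\|g_k\|\le5G$.

\textbf{Case 3:} $\omega=\omega_0$ in the general setting. Then $\|g_k\|\le G_0+24\Delta/\epsilon\le25G$.

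\textbf{Case 4:} $\omega=\omega_0$ in the convex setting, so that $G^2=G_0\Delta/\epsilon$. A convex function with $1$-Lipschitz gradient satisfies
\[
\|g_k-g_0\|^2\le2\big(f(x_k)-f(x_0)-g_0^T(x_k-x_0)\big).
\]
The right-hand side is at most $2\Delta+48G_0\Delta/\epsilon\le49G^2$, so $\|g_k\|\le8G$.
\end{proof}

\subsection{Upper bound}\label{sec.upper}

To control $e_k$ we use an inequality of Pinelis \cite[Theorem~3.5]{Pinelis}. Let $(Z_j)$ be a martingale in a Euclidean space with $Z_0=0$ and $\|Z_j-Z_{j-1}\|\le\beta_j$ for constants $\beta_j$. Then
$\mathbb P[\sup_j\|Z_j\|\ge t]\le2\exp(-t^2/(2\sum_j\beta_j^2))$.

\begin{theorem}\label{thm.upper}
In either setting, and under Assumption~\ref{ass.small}, the following holds with probability at least $1-\rho$. Algorithm~\ref{alg} returns an $(\epsilon,\epsilon_c)$-stationary point after at most
\[
1+\frac{12800\,\Delta^2}{\omega\epsilon^2}\ \text{ constraint evaluations}\quad\text{and}\quad
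O\Big(N+\frac{\sqrt{N\Lambda}\,\Delta}{\epsilon^2}\Big)\ \text{ component gradients.}
\]
\end{theorem}
\begin{proof}
Call the iterations $0,q,2q,\dots$ \emph{updates}, and call an update $k$ \emph{bad} if $\|e_k\|>\eta/2$. As long as no update has been bad, induction with Lemma~\ref{lem.mult} and \eqref{eq.length} gives
\[
\|e_k\|\le\tfrac12\eta+\tfrac32rq\le\eta,\qquad k\le K,\qquad\|d_k\|\le\tfrac32r .
\]
So the first bad update, if there is one, occurs by iteration $K+1$. Up to and including it, the iterates at consecutive updates are at most $\eta/2$ apart. Since $q\ge M/4$, the number of updates up to iteration $K+1$ is at most $2+4K/M\le Q$.

After each full gradient, the error at the next $S-1$ updates is a partial sum of at most $Sb$ martingale differences, one for each sampled index. Set these differences to zero after termination or after the first bad update. Each then has norm at most $\eta/b$. By Pinelis's inequality, the first bad update falls in a given such period with probability at most $2e^{-b/(8S)}\le\rho/Q$. Hence no update is bad with probability at least $1-\rho$.

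On that event the algorithm stops at some $k\le K$, with $\|g_k+J_k^Ty_k\|\le\epsilon/2+\eta\le\epsilon$ and $\|c_k\|\le\epsilon_c$. Full gradients cost at most $N(1+Q/S)\le N+Q\sqrt{N\Lambda}$. Mini-batches are drawn only if $S\ge2$. In that case $b=O(\sqrt{N\Lambda})$, and they cost at most $2bQ$.
\end{proof}

\subsection{Lower bound}\label{sec.lower}

The hard instance has two parts. A planar problem forces a multiplier of order $G$. A perturbation of the constraint of height $\omega$ is then magnified by this multiplier into a hard problem with smoothness constant of order $G$. We begin with the planar problem. Subscripts $u$ and $v$ denote partial derivatives.

\begin{lemma}\label{lem.planar}
There are a quadratic $\varphi:\R^2\to\R$ with $\|\nabla^2\varphi\|\le1$, convex in the convex setting, and a function $\psi:\R\to\R$ with $|\psi'|\le1$ and $\psi'$ $1$-Lipschitz, such that $\|\nabla\varphi(0,\psi(0))\|\le G_0$ and the following holds. For $|\theta|\le3\omega$, let $P_\theta(u):=\varphi(u,\psi(u)+\theta)$. Then, for all $u\in\R$,
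\begin{enumerate}
\item[(a)] $P_\theta(u)\ge P_0(0)-\Delta$;
\item[(b)] if $|P_\theta'(u)|\le2\epsilon$, then $G/50\le\varphi_v(u,\psi(u)+\theta)\le G$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{General setting.} Let $\varphi(u,v):=uv$ and $\psi(u):=\kappa u-7\omega$, where $\kappa:=25\omega/G\le1$. The initial gradient has norm $7\omega\le G_0$. We have
\[
P_\theta(u)=\kappa u^2-(7\omega-\theta)u\ge-25\omega^2/\kappa=-\Delta ,
\]
which is (a). If $|P_\theta'(u)|\le2\epsilon\le2\omega$, then $2\omega\le2\kappa u\le12\omega$. Thus $\varphi_v=u\in[G/25,6G/25]$.

\textbf{Convex setting.} Let $\gamma:=G_0/2\ge1$ and $\varphi(u,v):=\frac12v^2-\gamma u$. Write $[s]$ for the projection of $s$ onto the interval $[\gamma,G/25]$. Define $\psi$ by
\[
\psi(0)=\gamma,\qquad\psi'=\frac{\gamma-3\epsilon}{[\psi]+3\omega}.
\]
The right-hand side lies between a positive constant and $1$, and it is $1$-Lipschitz as a function of $\psi$. So $\psi$ is an increasing bijection of $\R$ with the stated regularity. The initial gradient has norm $\sqrt2\gamma\le G_0$.

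We have $P_\theta'=(\psi+\theta)\psi'-\gamma$, and this is at most $-3\epsilon$ wherever $\psi\le G/25$. If $|P_\theta'(u)|\le2\epsilon$, it follows that $\psi(u)>G/25$, and then
\[
\frac G{25}-3\omega\le\varphi_v=\psi(u)+\theta\le\frac{\gamma+2\epsilon}{\gamma-3\epsilon}\Big(\frac G{25}+3\omega\Big).
\]
By \eqref{eq.small} this proves (b).

For (a), note that $P_\theta(0)\ge P_0(0)-3\gamma\omega$ and that $P_\theta$ decreases on $(-\infty,0]$. For $u\ge0$ use $s=\psi(u)\ge\gamma$ as the variable:
\[
\frac{dP_\theta}{ds}=(s-[s])+(\theta-3\omega)-\frac{3\epsilon}{\gamma-3\epsilon}([s]+3\omega)\ge\max\{s-G/25,0\}-7\omega .
\]
The last term was bounded using $\epsilon\le2\gamma\omega/G$, $\gamma-3\epsilon\ge\gamma/2$ and $[s]+3\omega\le G/24$. Integrating, we obtain
\[
P_0(0)-P_\theta(u)\le3\gamma\omega+7\omega(G/25-\gamma)+\tfrac{49}2\omega^2\le\tfrac7{25}\Delta+25\omega^2\le\Delta.\qedhere
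\]
\end{proof}

The next function is the chain of \cite{CDHS}, with simpler ingredients. Fix smooth nondecreasing functions $\Psi,\Phi:\R\to[0,\infty)$. Let $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. Let $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$. For $t\in\R^T$, with $t_0:=1$, put
\begin{equation}\label{eq.chain}
F(t):=\Phi(0)+\sum_{j=1}^T\big(\Psi(-t_{j-1})\Phi(-t_j)-\Psi(t_{j-1})\Phi(t_j)\big).
\end{equation}

\begin{lemma}\label{lem.chain}
We have $F(0)=0$, and there is a universal $A\ge1$ with $|F|\le AT$, $\|\nabla F\|\le A\sqrt T$ and $\|\nabla^2F\|\le A$. If $|t_T|<1$, then some $j$ satisfies $|t_j|<1$ and $\partial_jF(t)\le-1$.
\end{lemma}
\begin{proof}
The summands and their derivatives are bounded, and the Hessian is tridiagonal. This gives the bounds. Every summand is nonincreasing in each variable. For the least $j\ge1$ with $|t_j|<1$ we have $|t_{j-1}|\ge1$, so the $j$th summand has derivative $-1$ in $t_j$.
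\end{proof}

Fix $C_0:=\max\{10^4,200A\}$, and let
\[
\lambda:=\frac{400A\epsilon}G\le\epsilon,\qquad
T:=\Big\lfloor\frac\omega{\lambda^2}\Big\rfloor=\Big\lfloor\frac{\Delta^2}{(400A)^2\,\omega\epsilon^2}\Big\rfloor\ge10^4 .
\]
The variable is $x=(u,v,z)$, where $z=(z_1,\dots,z_T)$ and $z_j\in\R^D$. Given unit vectors $a_1,\dots,a_T\in\R^D$, put $t_j(z):=\langle a_j,z_j\rangle/\lambda$ and
\[
h(z):=\Psi\Big(2-\frac{\|z\|}B\Big)\cdot\frac{\lambda^2}{2A}F(t(z)).
\]
The second factor, its gradient and its Hessian are bounded by $\omega/2$, $\sqrt\omega/2$ and $1/2$. The first factor equals $1$ for $\|z\|\le B$ and $0$ for $\|z\|\ge\frac32B$. Its first two derivatives tend to zero as $B\to\infty$, uniformly in $D$. We can therefore fix $B\ge G+1$, independent of $D$ and the $a_j$, such that $|h|\le\omega$, $\|\nabla h\|\le1$ and $\|\nabla^2h\|\le1$. The instance is
\begin{equation}\label{eq.hard}
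f_i(x)=f(x):=\varphi(u,v)+\tfrac12\|z\|^2,\qquad c(x):=v-\psi(u)-h(z),\qquad x_0:=(0,\psi(0),0).
\end{equation}

\begin{lemma}\label{lem.hard}
Instance \eqref{eq.hard} belongs to the setting under consideration. Each of its $(\epsilon,\epsilon_c)$-stationary points satisfies $\|z\|<B$ and $|t_T(z)|\ge1$.
\end{lemma}
\begin{proof}
The gradient $\nabla c=(-\psi',1,-\nabla h)$ is $1$-Lipschitz and has norm in $[1,2]$. Also $c(x_0)=0$ and $\|\nabla f(x_0)\|\le G_0$. Put $\theta:=v-\psi(u)=c(x)+h(z)$. If $\dist(x,\cM)\le\delta$, then $|\theta|\le2\delta+\omega\le3\omega$. So Lemma~\ref{lem.planar}(a) gives $f(x)\ge f(x_0)-\Delta$.

Let $x$ be $(\epsilon,\epsilon_c)$-stationary. Again $|\theta|\le3\omega$. The vectors $(1,\psi',0)$ and $(0,\langle\nabla h,e\rangle,e)$, for $\|e\|=1$, are orthogonal to $\nabla c$ and have norm at most $2$. Taking their inner products with $\nabla f$ gives
\[
|P_\theta'(u)|\le2\epsilon\qquad\text{and}\qquad\|z+\varphi_v\nabla h(z)\|\le2\epsilon .
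\]
By Lemma~\ref{lem.planar}(b), $G/50\le\varphi_v\le G$. Hence $\|z\|\le G+2\epsilon<B$, and the first factor of $h$ equals $1$ near $z$. If $|t_T(z)|<1$, the index $j$ from Lemma~\ref{lem.chain} would satisfy
\[
\langle a_j,z_j+\varphi_v\nabla_{z_j}h\rangle=\lambda t_j+\frac{\lambda\varphi_v}{2A}\partial_jF\le\lambda-\frac{\lambda G}{100A}\le-3\epsilon,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm.lower}
Consider either setting, and let Assumption~\ref{ass.small} hold. For every randomized algorithm that makes at most $T-1$ constraint evaluations, there is an instance with a quadratic objective and one constraint such that, with probability at least $3/4$, neither the output nor any evaluated point is $(\epsilon,\epsilon_c)$-stationary.
\end{theorem}
\begin{proof}
We may assume that exactly $T-1$ evaluations are made. Draw the $a_j$ independently and uniformly from the unit sphere. Neither $f$ nor $x_0$ depends on them. Let $c^{(k)}$ be defined like $c$, but with only the first $k$ summands of \eqref{eq.chain}. It depends only on $a_1,\dots,a_k$.

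Consider the simulated run in which the $k$th evaluation is answered using $c^{(k)}$. Let $x^{(1)},\dots,x^{(T-1)}$ be its evaluated points and $x^{(T)}$ its output. Then $x^{(k)}$ is independent of $a_k,\dots,a_T$. Let $E$ be the event that
\[
\|z^{(k)}\|\le2B\quad\text{and}\quad|t_j(z^{(k)})|\ge\tfrac12\qquad\text{for some }k\le j .
\]
For fixed $z$ we have $\mathbb E\langle a_j,z_j\rangle^2=\|z_j\|^2/D$. Markov's inequality therefore gives $\mathbb P[E]\le16B^2T^2/(\lambda^2D)$. Choose $D$ so that this is at most $1/4$.

Outside $E$, the functions $c$ and $c^{(k)}$ agree near $x^{(k)}$ for every $k$. Indeed, either the first factor of $h$ vanishes there, or all summands with index above $k$ do. By induction, the true run coincides with the simulated one. Each of its points has $\|z\|>2B$ or $|t_T(z)|<\frac12$, so none is stationary by Lemma~\ref{lem.hard}. Averaging over the $a_j$ yields a fixed instance with the stated property.
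\end{proof}

Theorems~\ref{thm.upper} and~\ref{thm.lower} combine to give the main result.

\begin{corollary}\label{cor.main}
Let $N\ge1$ and let Assumption~\ref{ass.small} hold. Consider the least number of constraint evaluations with which an algorithm can find an $(\epsilon,\epsilon_c)$-stationary point, with probability at least $1/2$, on every instance of every dimension. Up to universal constant factors, this number is
\[
\frac{\Delta^2}{\epsilon^2\max\{\delta,\epsilon_c,\epsilon\}}\qquad\text{and}\qquad
\frac{\Delta^2}{\epsilon^2\max\{\delta,\epsilon_c,\sqrt{\epsilon\Delta/G_0}\}}
\]
in the general and convex settings, respectively.
\end{corollary}

To compare with \cite[Corollary~4.13]{BSYZ}, fix $\Delta$ and $G_0$, and take $\delta=0$ and $\epsilon_c=\epsilon^2$. By Theorem~\ref{thm.lower}, for every method and every large $k$ there is an instance on which the least value of $\chi$ over $k$ evaluated points has expectation $\Omega(k^{-2/3})$. With a convex objective the bound is $\Omega(k^{-4/5})$. No choice of step sizes, Hessian approximations or gradient estimates avoids this.

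The extra cost falls on the constraints. Peng, Tang and Jia \cite[Theorem~3.1]{Peng} prove that unconstrained sums with $1$-Lipschitz component gradients and gap $\Delta$ need $\Omega(N+\sqrt N\Delta/\epsilon^2)$ component evaluations. Their result applies when $N$ and $\Delta/\epsilon^2$ exceed universal constants and the failure probability is a small constant. After appending a variable constrained to be zero, such sums belong to the general setting whenever $G_0\ge\sqrt{2\Delta}$. In that range the gradient count in Theorem~\ref{thm.upper} is optimal up to the factor $\sqrt\Lambda$.

\section{Counterexamples for \SVR}\label{sec.examples}

The lower bound limits the rate of every method. We now show that \SVR{} itself can lose convergence altogether.

\subsection{Method specification}

We take one constraint, identity Hessian approximations, and the valid Lipschitz constants $L=\Gamma=1$. The direction and multiplier of \cite[Algorithm~1]{BSYZ} are then
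\begin{equation}\label{eq.sqp}
d=-\bar g-y\nabla c,\qquad y=\frac{c-\nabla c^T\bar g}{\|\nabla c\|^2}.
\end{equation}
Here $\bar g$ is the SVRG estimate. In this section $b$ and $S$ denote its batch size and inner loop length. When all $f_i$ coincide, $\bar g$ is exact, and we number the iterates by a single index.

Option~I uses a constant step size $\alpha\in(0,1]$. Option~II has parameters $\beta\in(0,1]$ and $\alpha_u>0$ and a merit parameter $\tau>0$. We need only two facts about it. First, $\tau$ is unchanged whenever $\bar g^Td+\|d\|^2$, which equals $yc$, is nonpositive. Second, the step size is
\begin{equation}\label{eq.adapt}
\beta\min\Big\{\frac{-\tau\bar g^Td+|c|}{(\tau+1)\|d\|^2},\ \alpha_u\Big\}
\end{equation}
whenever this number is at most $1$.

\subsection{Constant step size}

Our first example is a single problem on which no constant step size works.

\begin{theorem}\label{thm.const}
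For $x=(u,v,z)\in\R^3$ let
\[
f_i(x)=\tfrac12v^2-u,\qquad c(x)=v-\psi(u)-\log\cosh z,\qquad\psi(u):=\sqrt{2\log(1+e^u)} .
\]
Assumption~\ref{ass.smooth} holds, and $f>0$ on $\cM$. For every $\alpha\in(0,1]$ and almost every starting point, in $\R^3$ or in $\cM$, the iterates of Option~I satisfy $\limsup_k\chi(x_k)>0$.
\end{theorem}
\begin{proof}
Let $s(u):=e^u/(1+e^u)$. Then $\psi^2\ge2s$, $\psi'=s/\psi$ and $\psi''=s(1-s)/\psi-s^2/\psi^3$. So $0<\psi'\le1$ and $|\psi''|\le1$, which gives Assumption~\ref{ass.smooth}. On $\cM$ we have $v\ge\psi(u)$, so $f\ge\log(1+e^{-u})>0$.

Suppose that $\chi(x_k)\to0$. Then $c_k\to0$ and
\[
d_k=\big(1+y_k\psi'(u_k),\ -v_k-y_k,\ y_k\tanh z_k\big)\to0 .
\]
The first entry gives $\liminf(-y_k)\ge1$, and then the third gives $z_k\to0$. With the second entry and $c_k\to0$, we get $y_k+\psi(u_k)\to0$. Returning to the first entry, $s(u_k)=\psi(u_k)\psi'(u_k)\to1$. Hence $u_k\to\infty$ and $y_k\to-\infty$. Since $z_{k+1}=z_k+\alpha y_k\tanh z_k$, we have $|z_{k+1}|\ge2|z_k|$ for all large $k$. As $z_k\to0$, this forces $z_k=0$ for some $k$.

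For fixed $k$, the coordinate $z_k$ is a real analytic function of the starting point. So it suffices to show that it does not vanish identically on $\cM$, which is parametrized by $(u_0,z_0)$. On the invariant plane $z=0$ we have $y=-(\psi+\psi')/(1+\psi'^2)<0$, and hence $u_{j+1}\le u_j+\alpha$. At $z_0=0$ it follows that $\partial z_k/\partial z_0=\prod_{j<k}(1+\alpha y_j)$, which tends to $1$ as $u_0\to-\infty$.
\end{proof}

\subsection{Adaptive step size}

The remaining examples use a local modification of the constraint that turns its gradient at one point.

\begin{lemma}\label{lem.turn}
There is a universal $R_0\ge1$ with the following property. For any unit vectors $a,a'\in\R^2$ there is a smooth $W:\R^2\to\R$ that equals $\langle a',x\rangle$ near $0$, equals $\langle a,x\rangle$ for $\|x\|\ge R_0$, and satisfies
\[
|W(x)|\le\|x\|,\qquad\tfrac12\le\|\nabla W\|\le\tfrac32,\qquad\|\nabla^2W\|\le1 .
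\]
\end{lemma}
\begin{proof}
Fix a smooth $\Upsilon$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and has $|s\Upsilon'(s)|\le1/(2\pi)$. It exists because $\int_0^1ds/s=\infty$. Use polar coordinates $(s,\phi)$ in which $a$ and $a'$ have angles $0$ and $\vartheta\in[-\pi,\pi]$. Put $W:=s\cos(\phi-\vartheta\Upsilon(s/R_0))$. Its gradient is a unit vector plus a radial vector of length at most $\frac12$. By scaling and compactness, its Hessian is $O(1/R_0)$ uniformly in $\vartheta$.
\end{proof}

Suppose that $c$ is affine, with unit gradient, on the disc of radius $R_0$ about $\hat x$. \emph{Turning the gradient at $\hat x$ to $a'$} means replacing $c$ on this disc by $c(\hat x)+W(x-\hat x)$.

\begin{theorem}\label{thm.adapt}
Let $f_i(u,v)=uv$. For every choice of the parameters of Option~II, or of Option~I, there are a constraint $c:\R^2\to\R$ and a starting point with the following properties. Assumptions~\ref{ass.smooth} and~\ref{ass.gap} hold with $\delta=0$, $\Delta=4$ and $G_0=2$. The merit parameter never changes. The stationarity and feasibility errors of the iterates both tend to infinity.
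\end{theorem}
\begin{proof}
We arrange that $y_kc_k=0$ for all $k$. Then $\tau$ keeps its initial value and $-g_k^Td_k=\|d_k\|^2$. For Option~II put $\alpha:=\beta\min\{\tau/(\tau+1),\alpha_u\}$. By \eqref{eq.adapt}, under either option the step size $\alpha_k$ equals $\alpha$ if $c_k=0$, and lies in $[\alpha,1]$ if $|c_k|\le\|d_k\|^2$.

We start from $c=v-\psi(u)$. At a feasible iterate with $\psi'(u_k)=-\theta_k$, formula \eqref{eq.sqp} gives
\begin{equation}\label{eq.feas}
x_{k+1}=x_k+s_k(1,-\theta_k),\qquad s_k:=\alpha\,\frac{\theta_ku_k-v_k}{1+\theta_k^2}.
\end{equation}

\textbf{Step 1: feasible iterates.} Let $\ell$ be a large integer and $R:=\sqrt{\alpha\ell}$. Start at $x_0:=(0,-1/R)$, and prescribe
\[
\theta_k:=0\ \ (k<\ell),\qquad\theta_\ell:=\frac\alpha{4R},\qquad\theta_{\ell+1}:=R^{-3/4}.
\]
Define $x_1,\dots,x_{\ell+2}$ by \eqref{eq.feas}. Then $s_k=\alpha/R$ for $k<\ell$, and $x_\ell=(R,-1/R)$. As $\ell\to\infty$ we have $s_\ell\to\alpha^2/4$, $s_{\ell+1}\sim\alpha R^{1/4}$, and $v_{\ell+2}\to0$ from below. For large $\ell$, also $u_{\ell+1}\le R+1$ and $v_{\ell+1}\ge-2/R$.

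Let $\psi:=-1/R$ on $(-\infty,u_{\ell-1}]$. For $k\in\{\ell-1,\ell\}$ and $0\le t\le s_k$, let
\[
\psi(u_k+t):=v_k-\theta_kt+(\theta_{k+1}-\theta_k)\,t^2(s_k-t)/s_k^2 .
\]
These pieces have the prescribed values and slopes at their ends, and lie above their chords. For large $\ell$ they satisfy $|\psi'|\le1$ and $|\psi''|\le4(\theta_{k+1}-\theta_k)/s_k\le1$. Beyond $u_{\ell+1}$, let $\psi'$ rise at unit rate to $1$, stay at $1$, and then fall at unit rate to $0$ and remain there. Choose the length of the middle part so that $\psi$ ends at the constant $2R_0$.

Then $\psi\ge v_{\ell+1}-\theta_{\ell+1}^2/2\ge-3/R$ everywhere, and $\psi=2R_0$ for $u\ge R+2R_0+4$. For large $\ell$ it follows that $u\psi(u)\ge-4$ for all $u$, whereas $f(x_0)=0$.

\textbf{Step 2: infeasible iterates.} We show by induction that, for $k\ge\ell+2$,
\begin{equation}\label{eq.inv}
u_k\ge u_{\ell+2}\qquad\text{and}\qquad0<-v_k\le u_k .
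\end{equation}
This holds for $k=\ell+2$. Given \eqref{eq.inv}, we have $c_k=v_k-2R_0$ and $g_k=(v_k,u_k)$. For large $\ell$,
\begin{equation}\label{eq.res}
\|g_k\|^2-c_k^2\ge u_k^2-4R_0u_k-4R_0^2\ge u_k^2/2 .
\end{equation}
So there is a unit vector $a'$ with $\langle a',g_k\rangle=c_k$. Turn the gradient at $x_k$ to $a'$. By \eqref{eq.sqp}, $y_k=0$ and $d_k=-g_k$. Since $\|d_k\|\ge|c_k|\ge1$, we have $\alpha_k\in[\alpha,1]$. Therefore
\[
u_{k+1}\ge u_k,\qquad v_{k+1}\le v_k-\alpha R,\qquad u_{k+1}+v_{k+1}=(1-\alpha_k)(u_k+v_k)\ge0,
\]
which preserves \eqref{eq.inv}.

For large $\ell$ the discs used here are disjoint, because $\alpha R>2R_0$. They lie in the region where $\psi=2R_0$, because $u_{\ell+2}-R\to\infty$. So the turnings are well defined and do not affect earlier iterates. On each disc, $c\le c_k+R_0<0$ both before and after turning. Hence $\cM$ is still the graph of $\psi$, and both assumptions hold. Finally, $v_k\to-\infty$ and $u_k\ge-v_k$, and the left-hand side of \eqref{eq.res} is the squared stationarity error.
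\end{proof}

In this example the merit parameter condition \cite[Assumption~4.8]{BSYZ} holds from the first iteration. The merit parameter cannot detect the growth of the multiplier, because that growth occurs while the iterates are feasible.

\subsection{Long inner loops}

Unconstrained SVRG converges in expectation for every smooth finite sum that is bounded below \cite{Reddi}. The last example shows that this does not carry over to nonlinear constraints.

\begin{theorem}\label{thm.inner}
Let Option~I draw independent uniform subsets of size $b<N$, and suppose that $\alpha S(1-b/N)>2$. There is an instance in $\R^3$, with convex quadratic $f_i$ and strongly convex $f$, that satisfies Assumptions~\ref{ass.smooth} and~\ref{ass.gap} with $\Delta=1$, $G_0=2$ and every $\delta$, and on which the expected feasibility error tends to infinity.
\end{theorem}
\begin{proof}
Let $f_i(u,v,z):=\frac12(a_iu^2+v^2+z^2)$, with $a_i=0$ for $i\le b$ and $a_i=1$ otherwise. Put $a:=1-b/N$ and $\kappa:=\alpha aS-1>1$, and start at $(1,0,0)$. Write $x_{k,s}$ for inner iterate $s$ of outer iteration $k$.

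First take $c=v$. Let $E$ be the event that every mini-batch in the first $\ell$ outer iterations is $\{1,\dots,b\}$. It has positive probability. On $E$ these iterates stay on the $u$-axis, and $\bar g_{k,s}=(au_{k,0},0,0)$. Hence
\[
u_{k,s}=(1-\alpha as)u_{k,0},\qquad u_{k,0}=(-\kappa)^k .
\]
The distance from $u_*:=u_{\ell,0}$ to every earlier iterate is at least $\min\{\alpha a,\kappa-1\}\kappa^{\ell-1}$. Put $v_j:=-\frac12\alpha au_*(1+\alpha)^j$ for $j\ge0$. Choose $\ell$ so large that this distance exceeds $R_0$ and $\alpha|v_0|>2R_0$.

Now modify $c$. In the variables $(u,v)$, turn the gradient at $(u_*,0)$ to $(-1,1)/\sqrt2$. In the variables $(v,z)$, turn the gradient at each $(v_j,0)$ to $(-1,0)$. These changes take place in disjoint cylinders, so Assumption~\ref{ass.smooth} holds. Assumption~\ref{ass.gap} holds because $f\ge0$.

On $E$ the run still reaches $(u_*,0,0)$, where it computes a full gradient. By \eqref{eq.sqp} its direction is $-\frac12au_*(1,1,0)$, so the next iterate has $(v,z)=(v_0,0)$. At any point $(u,v_j,0)$ we have $c=v_j$ and $\nabla c=(0,-1,0)$, and the last entry of $\bar g$ is zero. So the following iterate has $(v,z)=(v_{j+1},0)$, whatever mini-batch is drawn. The expected feasibility error $j+1$ steps after $x_{\ell,0}$ is therefore at least $\mathbb P[E]\,|v_j|$, which tends to infinity.
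\end{proof}

For fixed $b$, the longest inner loops allowed in \cite[Theorem~4.12]{BSYZ} make $\alpha S$ grow as a power of $N$, so they meet the hypothesis for large $N$. The expectation in Theorem~\ref{thm.inner} is unconditional, whereas the bounds in \cite{BSYZ} are conditioned on the merit parameter settling. Divergence of moments through a rare event is familiar from Euler's method for stochastic differential equations \cite{HJK}.

\section{Final Remarks}\label{sec.final}

Under global smoothness, a global constraint qualification and a feasible start, the worst-case rate $\epsilon^{-2}$ survives if $f$ is bounded below on a tube of fixed width around the feasible set. As the tube shrinks, the cost grows like the inverse of its width. For $\epsilon^2\le\epsilon_c\le\epsilon$ it saturates at $\epsilon^{-3}$, or at $\epsilon^{-5/2}$ for convex objectives. A looser feasibility tolerance substitutes for the tube, up to constant factors.

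Two limitations remain. Algorithm~\ref{alg} must know the parameters of the problem class, and the lower bound uses a dimension that grows as $\epsilon\to0$. We do not determine the complexity in fixed dimension.

\begin{thebibliography}{99}
\bibitem{BaiMei} Y. Bai and S. Mei. Analysis of sequential quadratic programming through the lens of Riemannian optimization. arXiv:1805.08756, 2018.
\bibitem{BCRZ} A. S. Berahas, F. E. Curtis, D. P. Robinson and B. Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{BSYZ} A. S. Berahas, J. Shi, Z. Yi and B. Zhou. Accelerating stochastic sequential quadratic programming for equality constrained optimization using predictive variance reduction. arXiv:2204.04161, 2022.
\bibitem{BAC} N. Boumal, P.-A. Absil and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA J. Numer. Anal.} 39, 2019.
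\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of finding first-order critical points in constrained nonlinear optimization. \emph{Math. Program.} 144, 2014.
\bibitem{COR} F. E. Curtis, M. J. O'Neill and D. P. Robinson. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. arXiv:2112.14799.
\bibitem{Fang} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{Fazla} A. Fazla, E. C. Kaya, A. Upadhyay and A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. Preprint, 2026 (cited from memory).
\bibitem{HJK} M. Hutzenthaler, A. Jentzen and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A} 467, 2011.
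\bibitem{Nguyen} L. M. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem{ONeill} M. J. O'Neill. A two stepsize SQP method for nonlinear equality constrained stochastic optimization. arXiv:2408.16656, 2024.
\bibitem{Peng} Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{Reddi} S. J. Reddi, A. Hefny, S. Sra, B. P\'oczos and A. Smola. Stochastic variance reduction for nonconvex optimization. \emph{ICML}, 2016.
\bibitem{Tiwari} G. Tiwari and M. A. T. Ansary. Adaptive variance-reduced stochastic sequential (quadratic constrained) quadratic programming. arXiv:2610.18428, 2026.
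\bibitem{Wright} S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. \emph{Comput. Optim. Appl.} 11, 1998.
\end{thebibliography}

\end{document}
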